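# The Dimension and Stability of Conjectural Equilibria in Multiagent Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns a linear model of its own effect on prices can settle on a model that is wrong but never contradicted. Wellman and Hu showed that a market containing such an agent has infinitely many price-ratified conjectural equilibria, and left open when learning converges to one. We sharpen their theorem and take up that question. With $m$ goods, $k$ learners, and smooth preferences, the equilibrium outcomes form a set of dimension at most $k(m-1)$, with equality for almost all endowments. In smooth quasilinear economies with utilities unbounded below at the boundary, their continuous-time rule converges exponentially to an equilibrium outcome, unless a trade or a conjectured slope reaches zero in finite time. A simple safeguard removes this exception. For general smooth preferences we give an eigenvalue test for local stability at regular equilibria. We also exhibit a Cobb-Douglas economy in which tatonnement converges but all equilibria with small positive slopes are unstable.

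**Keywords:** multiagent learning, conjectural equilibrium, exchange economy, stability

## 1. Introduction

An agent in a market observes the price that follows the action it takes, and never the prices that other actions would have produced. Its model of the market is therefore tested only at points that the model itself recommends. Wellman and Hu (1998) studied this feedback in exchange economies where some agents conjecture that prices depend linearly on their own demands. In their experiments learning usually settled down, at an outcome that depended heavily on initial beliefs.

### 1.1. Multiplicity and Convergence

Their main theorem (Theorem 3 of that paper) accounts for this sensitivity. If utilities are quasiconcave and twice differentiable, and some agent may form linear conjectures, then there are infinitely many price-ratified conjectural equilibria.

Two questions remain. The first is how much this multiplicity amounts to. The theorem counts conjectures, and infinitely many conjectures may produce the same prices and trades. Its proof seeks an $(m-1)$-parameter family of prices near a competitive equilibrium, but uses a nonsingularity condition that is not checked and can fail. The second question is whether learning finds any of these equilibria. Wellman and Hu derive differential equations for the learning process and pose their convergence as an open problem.

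### 1.2. A Study of Both Questions

For $k$ learners and $m$ goods, with increasing quasiconcave utilities and positive endowments, we find the following:

1. Every profile of nonnegative slopes occurs in some equilibrium. For smooth preferences, the set of equilibrium *outcomes* has dimension at most $k(m-1)$, and exactly $k(m-1)$ for almost all endowments. A lower bound holds at every endowment.

2. In the smooth quasilinear economies of Definition 4, prediction errors decay exponentially for as long as the rule is defined. Learning converges to an equilibrium outcome unless a trade or slope reaches zero in finite time. If slope updates are suspended near zero, it converges from every feasible initial belief.

3. At regular equilibria, an explicit matrix decides local stability, apart from borderline spectra. When the competitive agents trade every good, their law of demand is necessary and sufficient for stability against all quasilinear learners. Gross substitutability does not ensure stability.

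4. In the quasilinear case with two goods, one learner, and nonzero competitive trade, we determine exactly which initial beliefs converge, and to what.

## 2. Multiagent Market Framework

### 2.1. Exchange Economies

*Definition 1.* An *exchange economy* has $m\ge2$ goods and $n\ge2$ agents. Agent $i$ has an endowment $e^i\gg0$ and a continuous, quasiconcave utility $U^i$ on $\Re^m_+$, strictly increasing in each good at every bundle at least as good as $e^i$.¹ A *trade* for $i$ is a vector $z^i\ge-e^i$.

*Definition 2.* The economy is *smooth* if each $U^i$ is $C^2$ on the open orthant, with $\nabla U^i\gg0$ and a Hessian that is negative definite on the hyperplane orthogonal to $\nabla U^i$, and if the upper contour sets of interior bundles lie in the open orthant.

In a smooth economy, competitive demand $f^i(P,w)$ is a $C^1$ function of positive prices and income (Debreu, 1972).

### 2.2. Price-Ratified Equilibrium

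Products of vectors written without a dot are taken componentwise. Agent $i$ conjectures that the trade $z$ would produce the prices
$$C^i(z)=\alpha^i+\beta^iz,\qquad \beta^i\ge0 .$$
A set $K$ of $k\ge1$ agents, the *learners*, may have nonzero slopes. The others are *competitive*, with $\beta^i=0$.

*Definition 3.* Conjectures, trades $z=(z^1,\dots,z^n)$, and a nonzero price vector $P\ge0$ form a *price-ratified equilibrium* if $\sum_iz^i\le0$ and, for every $i$, we have $C^i(z^i)=P$ and $z^i$ maximizes $U^i(e^i+z')$ subject to $C^i(z')\cdot z'\le0$.²

Say that $r$ *supports* $z^i$ if $z^i$ is best for $i$ among trades with $r\cdot(z'-z^i)\le0$. Lemma 2 in the appendix shows that $(P,z)$ belongs to an equilibrium with slopes $\beta$ exactly when
$$P\gg0,\qquad \sum_iz^i=0,\qquad P\cdot z^i=0,\qquad P+\beta^iz^i\text{ supports }z^i\quad\text{for all }i. \tag{1}$$
Prices and conjectures can be rescaled together, so we set $P_m=1$. We call $(P,z)$ the *outcome*, and write $\mathcal O$ for the set of equilibrium outcomes.

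## 3. Learning Agents

For the dynamics we assume $k<n$ and treat good $m$ as a numeraire, with $\alpha^i_m=1$ and $\beta^i_m=0$.³ In this section and in Sections 4.2–4.4, price and trade vectors list only the other $\ell=m-1$ goods.

Learner $i$ chooses $z^i$ optimally, expecting to pay $(\alpha^i+\beta^iz^i)\cdot z^i$ in the numeraire. Let $Z=\sum_{i\in K}z^i$, and let $\zeta$ be the excess demand of the competitive agents. The price $P=\pi(Z)$ solves $Z+\zeta(P)=0$. Each learner observes its prediction error
$$\epsilon^i=P-\alpha^i-\beta^iz^i$$
and follows the rule of Wellman and Hu,
$$\dot\alpha^i_j=\gamma_1\epsilon^i_j,\qquad \dot\beta^i_j=\gamma_2\,\epsilon^i_j/z^i_j, \tag{2}$$
with gains $\gamma_1,\gamma_2>0$. When all errors vanish, Walras's law clears the numeraire market too, so rest points are price-ratified equilibria.

The rule is undefined at a zero trade, and does not itself keep slopes nonnegative. We start it with nonzero trades and positive slopes, and say that it *breaks down* if a trade or slope tends to zero at a finite time. Throughout,
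$$\bar\gamma=\gamma_1+\gamma_2,\qquad\hat\gamma=\gamma_1+2\gamma_2,\qquad B^i=\operatorname{diag}(\beta^i).$$

## 4. Theoretical Analysis

We first measure the equilibrium set. We then study convergence to it, globally and locally, and finally ask which equilibrium is selected.

### 4.1. Market Conjectural Equilibrium

THEOREM 1 *In every exchange economy, each profile of nonnegative slopes belongs to a price-ratified equilibrium with $P_m=1$. Any sequence of such equilibria whose slopes tend to zero has a subsequence whose outcomes converge to a competitive equilibrium.*

**Proof:** Let $E=\sum_ie^i$, and confine $i$'s trades to the box $[-e^i,2E]$. Given $p$ in the unit simplex and a trade profile $\bar z$, let $i$ maximize utility subject to
$$h^i(z')=p\cdot z'+\frac{p_m}{2}\sum_j\beta^i_j\big((z'_j)^2-(\bar z^i_j)^2\big)\le0 .$$
This constraint is convex and allows $z'=0$. It holds strictly at $z'=-te^i$ for small $t>0$. The constraint set is thus continuous in $(p,\bar z,\beta)$, and the optimal sets are nonempty, convex, and have closed graph. Add an auctioneer who chooses $p$ to maximize $p\cdot\sum_i\bar z^i$. Kakutani's theorem gives a fixed point $(p,z)$.

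At the fixed point, $h^i(z^i)=p\cdot z^i\le0$ for all $i$. The auctioneer's choice then implies $\sum_iz^i\le0$, so the upper bounds of the boxes are slack. Monotonicity gives $p\cdot z^i=0$. By Lemma 1(b), the vector $p+p_m\beta^iz^i$ is strictly positive and supports $z^i$.

If $p_j=0$, this forces $z^i_j>0$ for every $i$, which is infeasible. Hence $p\gg0$, markets clear exactly, and $P=p/p_m$ satisfies (1).

Conversely, by Lemma 1(a), every solution of (1) with $P_m=1$ gives a fixed point once its prices are scaled into the simplex. Fixed points lie in a compact set and have closed graph in $\beta$. Those for $\beta=0$ are competitive equilibria with $p\gg0$. This proves the second claim. ∎

At a given outcome, call a pair $(i,j)$ with $i\in K$ and $j<m$ *active* if $e^i+z^i\gg0$ and $z^i_j\ne0$. Let $d$ be the least number of active pairs at any competitive equilibrium.

THEOREM 2 *(a) Suppose the learners' utilities are twice differentiable with positive gradients on the open orthant. Then $\mathcal O$ has Hausdorff dimension at least $d$.*

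*(b) In a smooth economy, $\mathcal O$ lies in a $C^1$ manifold of dimension $k(m-1)$. If $d=k(m-1)$, it contains a nonempty open subset of that manifold.*

*(c) For any smooth utilities, $d=k(m-1)$ at Lebesgue almost every endowment profile. Thus $\mathcal O$ then has dimension exactly $k(m-1)$.*

**Proof:** (a) Consider slopes with $\beta^i_m=0$ and with the remaining coordinates in the cube $[0,\eta]^{k(m-1)}$. An active pair stays active at nearby outcomes. By Theorem 1, for small $\eta$ every equilibrium with such slopes has at least $d$ active pairs.

Choose one equilibrium for each point of the cube, and classify the points by their sets of active pairs. There are finitely many classes, so the class of some set $\Lambda$ has positive outer measure. Its projection on the coordinates in $\Lambda$ then has positive outer measure in $\Re^\Lambda$.

Write $q^i_j=\partial_jU^i/\partial_mU^i$. For $(i,j)\in\Lambda$, the support condition in (1) gives
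$$\beta^i_j=\frac{q^i_j(e^i+z^i)-P_j}{z^i_j}. \tag{3}$$
The projection is therefore the image of a subset of $\mathcal O$ under a differentiable map. Such maps do not raise Hausdorff dimension,⁴ so $\dim\mathcal O\ge|\Lambda|\ge d$.

(b) Let $\mathcal N$ consist of the pairs $(P,z)$ such that $P\gg0$, $P_m=1$, competitive agents receive their demands, $P\cdot z^i=0$ for learners, and $\sum_iz^i=0$. Here we ignore the learners' consumption bounds. By (1), $\mathcal O\subseteq\mathcal N$.

A point of $\mathcal N$ is a $C^1$ function of $m-1$ prices and the nonnumeraire trades of all learners but one. These parameters are free, since the last learner's trade is fixed by market clearing and satisfies its budget automatically. So $\mathcal N$ is a graph over $k(m-1)$ coordinates.

If $d=k(m-1)$, take an equilibrium as in (a) with small, strictly positive slopes for all $j<m$. At nearby points of $\mathcal N$, formula (3) still defines positive slopes. With $\beta^i_m=0$, these make $P+\beta^iz^i$ proportional to $\nabla U^i$, which supports $z^i$ by quasiconcavity. Thus (1) holds at all these points.

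(c) Fix a pair $(i,j)$ and an agent $i'\ne i$. An endowment profile with a given competitive equilibrium can be recovered from $nm$ parameters: $m-1$ prices, $n$ incomes, and the nonnumeraire endowments of all agents except $i'$. The budgets determine those agents' numeraire endowments, and market clearing determines $e^{i'}$. This recovery map is $C^1$.

The condition $z^i_j=0$ says that $e^i_j=f^i_j(P,w^i)$, which eliminates one parameter. The endowments at which it occurs therefore lie in a $C^1$ image of an open subset of $\Re^{nm-1}$, a null set. Take the union over the finitely many pairs. ∎

In a smooth economy with $k<n$, prices are a $C^1$ function of any competitive agent's bundle. The same dimensions then apply to allocations alone.

Some hypothesis about trade is necessary. Suppose that the endowment of a smooth economy is itself a competitive allocation. In any price-ratified equilibrium, every agent does at least as well as at its endowment. Pareto efficiency and strict quasiconcavity force $z=0$, and (1) then fixes $P$. There are infinitely many equilibria, but a single outcome.

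### 4.2. Global Dynamics

*Definition 4.* A *smooth quasilinear economy* has utilities $x_m+v^i(x_1,\dots,x_\ell)$, with numeraire consumption unrestricted in sign. Each $v^i$ is $C^2$ on the open orthant, has positive gradient and negative definite Hessian, and tends to $-\infty$ at every boundary point.

An example is $v^i=\sum_ja^i_j\ln x_j$ with positive weights, but separability is not required. We regard $v^i$ as a function of the trade, and put $A^i=-D^2v^i$. The cost to the competitive agents of supplying $Z$ is
$$c(Z)=-\max\Big\{\sum_{i\notin K}v^i(z^i):\ \sum_{i\notin K}z^i=-Z\Big\},\qquad Z\ll E^c=\sum_{i\notin K}e^i .$$
The maximizer is unique and interior, and equates these agents' gradients to the clearing price. By the implicit function theorem, $c$ is $C^2$, with $\nabla c=\pi$ and Hessian $(\sum_{i\notin K}(A^i)^{-1})^{-1}$. Moreover, $c$ tends to $+\infty$ at boundary points of its domain.

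The learners' feasible trades form the bounded open convex set
$$D=\{(z^i)_{i\in K}:\ z^i\gg-e^i,\ Z\ll E^c\},$$
which contains $0$. A state $(\alpha,\beta)$ with $\beta\ge0$ is *feasible* if the learners' problems have solutions and the market can absorb them. Equivalently, some $z\in D$ satisfies
$$\nabla v^i(z^i)=\alpha^i+2\beta^iz^i\qquad(i\in K). \tag{4}$$
Since $A^i+2B^i$ is positive definite, $z$ is a $C^1$ function of the state.

We analyze a class of rules that contains (2). The slope gains may vary with time:
$$\dot\alpha^i_j=\gamma_1\epsilon^i_j,\qquad z^i_j\dot\beta^i_j=g^i_j(t)\,\epsilon^i_j,\qquad0\le g^i_j(t)\le\gamma_2 . \tag{5}$$

THEOREM 3 *In a smooth quasilinear economy, consider a locally absolutely continuous path of feasible states satisfying (5) almost everywhere on $[0,T)$. Suppose that for each learner, either $g^i_j$ does not depend on $j$ or $v^i$ is additively separable. Then the trades remain in a compact subset of $D$, and*
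$$|\epsilon(t)|+|\dot\alpha(t)|+|\dot z(t)|\le C\,e^{-\gamma_1t/4}$$
*almost everywhere, where $C$ depends only on the economy, $\gamma_1$, $\gamma_2$, and the initial state. If $T=\infty$, prices and trades converge at this rate to a price-ratified equilibrium outcome.*

**Proof:** The main step is to eliminate the slopes from the error. Define on $D$
$$G(z)=c(Z)-\tfrac12\sum_{i\in K}v^i(z^i),\qquad \Psi(z)=c(Z)-\sum_{i\in K}v^i(z^i),$$
and put $y=\alpha/2$. By (4), $\beta^iz^i=(\nabla v^i-\alpha^i)/2$. Therefore
$$\epsilon=\nabla G(z)-y,\qquad \dot y=\tfrac{\gamma_1}{2}\,\epsilon . \tag{6}$$

Both $G$ and $\Psi$ have positive definite Hessians and tend to $+\infty$ at the boundary of $D$. It follows that $\nabla G$ is a diffeomorphism from $D$ onto $\Re^{k\ell}$. The conjugate $G^*(y)=\max_{z'}(y\cdot z'-G(z'))$ is thus $C^2$ with positive definite Hessian. Our Lyapunov function is the gap
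$$F=G(z)+G^*(y)-y\cdot z\ \ge0 .$$

*The gap decays.* Differentiating (4) and using (5) gives
$$\dot z^i=-(A^i+2B^i)^{-1}\big(\gamma_1I+2\operatorname{diag}(g^i)\big)\epsilon^i . \tag{7}$$
In each of the two permitted cases, the two matrix factors are positive definite and commute. Hence $\epsilon\cdot\dot z\le0$. Let $\hat z=\nabla G^*(y)$. Convexity of $G$ gives
$$(\hat z-z)\cdot\epsilon\le G(\hat z)-G(z)-y\cdot(\hat z-z)=-F .$$
Consequently,
$$\dot F=\epsilon\cdot\dot z+\tfrac{\gamma_1}{2}(\hat z-z)\cdot\epsilon\le-\tfrac{\gamma_1}{2}F,$$
and $F(t)\le F(0)e^{-\gamma_1t/2}$.

*The gap confines the trades.* Since $\beta\ge0$ and $v^i$ is concave, (4) implies
$$y^i\cdot z^i\le\tfrac12\nabla v^i(z^i)\cdot z^i\le\tfrac12\big(v^i(z^i)-v^i(0)\big).$$
Together with $G^*(y)\ge-G(0)$, this yields $F\ge\Psi(z)-\Psi(0)$. So $z$ stays in the compact set $D_0=\{\Psi\le\Psi(0)+F(0)\}$.

*The gap controls the errors.* By (6), $y$ stays in a closed ball containing $y(0)$ and $\nabla G(D_0)$. On that ball the eigenvalues of $D^2G^*$ are at least some $\kappa>0$. With $y'=\nabla G(z)$,
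$$F=G^*(y)-G^*(y')-\nabla G^*(y')\cdot(y-y')\ge\tfrac\kappa2|\epsilon|^2 .$$
This bounds $\epsilon$ and $\dot\alpha$. The bound on $\dot z$ follows from (7), because $A^i$ is uniformly positive definite on $D_0$ and $B^i\succeq0$.

*The limit is an equilibrium.* If $T=\infty$, then $z$, $\alpha$, $P$, and $w=\beta z$ converge at the stated rate. Their limits, marked with bars, satisfy
$$\bar P=\bar\alpha^i+\bar w^i,\qquad \nabla v^i(\bar z^i)=\bar\alpha^i+2\bar w^i .$$
It remains to write $\bar w^i_j=\bar\beta^i_j\bar z^i_j$ with a finite $\bar\beta^i_j\ge0$. If $\bar w^i_j=0$, take $\bar\beta^i_j=0$. Otherwise, for large $t$,
$$\frac{d}{dt}\ln\beta^i_j=\frac{g^i_j\,\epsilon^i_j}{w^i_j},$$
which is integrable. The slope then has a finite positive limit, and this limit serves. ∎

To obtain a rule that is defined at every feasible state, fix $\delta>0$. Let $\phi(s)$ equal $0$ for $s\le\delta$, equal $1$ for $s\ge2\delta$, and be linear in between. The *safeguarded rule* replaces $\gamma_2$ in (2) by
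$$g^i=\gamma_2\,\phi\Big(\min_j\min\{|z^i_j|,\beta^i_j\}\Big),$$
with $\dot\beta^i=0$ when $g^i=0$. It agrees with (2) wherever all trades and slopes exceed $2\delta$ in magnitude.

THEOREM 4 *Consider a smooth quasilinear economy with any numbers of goods and learners, and any positive gains.*

*(a) From a feasible state with nonzero trades and positive slopes, rule (2) either breaks down, or runs forever with prices and trades converging exponentially to an equilibrium outcome.*

*(b) From every feasible state, the safeguarded rule has a unique solution for all time. Its conjectures, prices, and trades converge exponentially to a price-ratified equilibrium.*

**Proof:** (a) Take the maximal solution with nonzero trades and positive slopes, on $[0,T)$. If $T=\infty$, Theorem 3 applies. If $T<\infty$, it shows that $\alpha$ and $z$ have limits at $T$, the latter in $D$. If no limiting trade is zero, the slopes have finite limits by (4). If these were all positive, the solution could be continued.

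(b) The vector field is locally Lipschitz. No slope falls below the smaller of $\delta$ and its initial value, and $|\dot\beta^i_j|\le\gamma_2|\epsilon^i_j|/\delta$. By Theorem 3, $(z,\beta)$ stays in a compact subset of $D\times\Re^{k\ell}_+$, so the solution exists for all time. The derivative of the state decays exponentially, and all errors vanish at its limit. ∎

Wellman and Hu observed that inaccurate conjectures can lead to demands that no price will clear. In these economies, Theorem 3 rules this out once the initial state is feasible. Breakdown, on the other hand, does occur, as Section 4.4 shows.

### 4.3. Local Dynamics

We now allow income effects. An equilibrium is *regular* if:

- each learner has nonzero trades and positive slopes in all $\ell$ goods;
- each learner's bundle is interior, and its utility satisfies the derivative conditions of Definition 2 near that bundle;
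- $\zeta$ is $C^1$ near $P$, and $J=-D\zeta(P)$ is nonsingular.

We take $\pi$ to be the local solution of the clearing equations, so that $D\pi=J^{-1}$.

The equilibrium is *stable* if solutions of (2) that start sufficiently close remain within any prescribed distance and converge exponentially to an equilibrium. It is *unstable* if some neighborhood is left by solutions starting arbitrarily close.

Let $q^i$ be the vector of marginal rates of substitution against the numeraire, and set
$$b^i=\frac{\partial q^i}{\partial x_m},\qquad A^i=b^i(q^i)^{\mathsf T}-\frac{\partial q^i}{\partial(x_1,\dots,x_\ell)} .$$
The matrix $A^i$ is the Hessian of the indifference surface, viewed as a graph over the first $\ell$ goods, so it is symmetric and positive definite. For a *quasilinear learner*, one with utility $x_m+v^i$ for a concave increasing $v^i$, we have $b^i=0$ and $A^i=-D^2v^i$ as before. Define
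$$N^i=(A^i+2B^i)^{-1}\big(\hat\gamma I+\bar\gamma\,b^i(z^i)^{\mathsf T}\big),$$
and let $M$ act on $\xi\in\Re^{k\ell}$ by
$$(M\xi)^i=\bar\gamma\,\xi^i-B^iN^i\xi^i+J^{-1}\sum_{i'\in K}N^{i'}\xi^{i'} . \tag{8}$$

THEOREM 5 *A regular equilibrium is stable if every eigenvalue of $M$ has positive real part. It is unstable if some eigenvalue has negative real part.*

**Proof:** A learner's optimum solves $q=\alpha+2\beta z$, with numeraire consumption given by its conjectured budget. The derivative of this system in $z$ is $-(A+2B)$, so the optimum is locally a $C^1$ function of the state.

For any $\xi$, let $\Gamma\xi$ be the change of state $d\alpha=\gamma_1\xi$, $d\beta=\gamma_2\xi/z$. In this direction, a learner's planned payment changes by $q\cdot dz+\bar\gamma\,z\cdot\xi$. Hence
$$dq=-A\,dz-\bar\gamma\,b\,(z\cdot\xi).$$
The first-order condition also gives $dq=\hat\gamma\xi+2B\,dz$. Thus $dz^i=-N^i\xi^i$, and
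$$d\epsilon^i=J^{-1}\sum_{i'\in K}dz^{i'}-\bar\gamma\xi^i-B^idz^i=-(M\xi)^i .$$
In other words, $D\epsilon\,\Gamma=-M$ at every nearby state. The vector field of (2) is $\Gamma\epsilon$, so $\dot\epsilon=-M\epsilon$, with $M$ continuous in the state.

If all eigenvalues at the equilibrium have positive real part, choose a positive definite $Q$ with $QM+M^{\mathsf T}Q=2I$ there. In a neighborhood, $\frac d{dt}\epsilon^{\mathsf T}Q\epsilon\le-|\epsilon|^2$, and the state moves at speed $O(|\epsilon|)$. The error decays exponentially and the path has length $O(|\epsilon(0)|)$. Paths that start close enough therefore stay in the neighborhood and converge.

For the second claim, the Jacobian of the $C^1$ field $\Gamma\epsilon$ at a rest point is $\Gamma\,D\epsilon$. Its nonzero eigenvalues are those of $D\epsilon\,\Gamma=-M$. An eigenvalue with positive real part implies instability by Lyapunov's linearization theorem. ∎

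For quasilinear learners the test reduces to a familiar condition on the rest of the market. The competitive agents obey the *law of demand* at $P$ if $J+J^{\mathsf T}$ is positive semidefinite.

THEOREM 6 *Fix the competitive agents, the gains, and a price $P\gg0$ at which $\zeta$ is locally $C^1$ with $J$ nonsingular.*

*(a) If the law of demand holds at $P$, then every regular equilibrium at $P$ with quasilinear learners is stable, whatever their number, utilities, and slopes.*

*(b) If it fails, and $\zeta_j(P)\ne0$ for all $j<m$, then some single quasilinear learner makes $P$ the price of an unstable regular equilibrium.*

**Proof:** The symmetric parts of $J$ and $J^{-1}$ are congruent, so one is positive semidefinite exactly when the other is.

(a) Here $N^i=\hat\gamma(A^i+2B^i)^{-1}$ is symmetric and positive definite. Let $Q$ be block diagonal with blocks $N^i$, and write $u^i=N^i\xi^i$ and $u=\sum_iu^i$. Since $2\bar\gamma-\hat\gamma=\gamma_1$,
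$$\xi^{\mathsf T}QM\xi=\frac1{\hat\gamma}\sum_{i\in K}(u^i)^{\mathsf T}\big(\bar\gamma A^i+\gamma_1B^i\big)u^i+u^{\mathsf T}J^{-1}u>0\qquad(\xi\ne0).$$
All eigenvalues of $M$ therefore have positive real part.

(b) Choose $u$ with $u^{\mathsf T}J^{-1}u<0$. We arrange that $B=\eta I$ and $(A+2B)^{-1}=I+\tau uu^{\mathsf T}$. Then
$$\operatorname{tr}M=\ell\bar\gamma+\hat\gamma\operatorname{tr}\big((J^{-1}-\eta I)(I+\tau uu^{\mathsf T})\big).$$
Take $\tau$ large and then $\eta>0$ small. The trace is negative and $A$ is positive definite.

Put $z=-\zeta(P)$, give the learner an endowment making this trade interior, and reduce $\eta$ so that $P+\eta z\gg0$. Take the quadratic with gradient $P+\eta z$ and Hessian $-A$ at $z$, and let $v$ be the lower envelope of its tangent planes over a small ball. This gives a regular equilibrium, which is unstable by Theorem 5. ∎

The usual condition for convergence of tatonnement is gross substitutability. It is not enough for strategic learning.

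THEOREM 7 *For any positive gains, there is a Cobb-Douglas economy with four goods, four agents, one learner, and strictly positive weights and endowments, in which every equilibrium with sufficiently small positive slopes is unstable.*

**Proof:** We begin with a limiting case. One competitive agent owns 56 units of good 2 and wants only good 1. Another owns 2 units of good 3 and wants only good 2. The third owns one unit of the numeraire and wants only good 3. Thus
$$\zeta(P)=\Big(\frac{56P_2}{P_1},\ \frac{2P_3}{P_2}-56,\ \frac1{P_3}-2\Big).$$
At unit prices,
$$J=\begin{pmatrix}56&-56&0\\0&2&-2\\0&0&1\end{pmatrix}.$$

Give the learner weights $(56,2,1,1)$ and endowment $\tau(56,2,1,1)-(-56,54,1,1)$, where $\tau>27$. Unit prices are then a competitive equilibrium, at which the learner consumes $\tau(56,2,1,1)$ and trades every good.

Let $X=(56,2,1)^{\mathsf T}$. At this bundle $b=\mathbf 1/\tau$ and $A=(\operatorname{diag}(X)^{-1}+\mathbf{11}^{\mathsf T})/\tau$. Hence
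$$A^{-1}=\tau\big(\operatorname{diag}(X)-XX^{\mathsf T}/60\big),\qquad A^{-1}b=X/60 .$$
Evaluating (8) at $\beta=0$ gives $M=\hat\gamma\tau R+O(1)$ as $\tau\to\infty$, where
$$R=J^{-1}\big(\operatorname{diag}(X)-XX^{\mathsf T}/60\big)=\frac1{60}\begin{pmatrix}-108&54&57\\-112&56&58\\-56&-2&59\end{pmatrix}.$$
The characteristic polynomial of $R$ is
$$\big(\mu-\tfrac15\big)\big(\mu^2+\tfrac1{12}\mu+\tfrac1{12}\big),$$
which has two roots with real part $-1/24$. Fix $\tau$ large enough that $M$ has an eigenvalue with negative real part.

Now perturb the competitive agents' weights and endowments to be strictly positive, and adjust the learner's endowment to keep its bundle and the unit prices in equilibrium. The negative real part persists. The economy now satisfies gross substitutability, so its competitive equilibrium is unique and tatonnement converges to it (Arrow, Block & Hurwicz, 1959).

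By Theorem 1, equilibria with small positive slopes exist, and all lie near this competitive equilibrium. By continuity they are regular, and their matrices $M$ have an eigenvalue with negative real part. Theorem 5 applies. ∎

### 4.4. Self-Fulfilling Bias

Consider a smooth quasilinear economy with two goods and one learner. Let $z^*$ be its competitive trade, defined by $v'(z^*)=\pi(z^*)$. We assume $z^*>0$; the case $z^*<0$ is symmetric. For $z>0$, define
$$\theta=\frac{2\gamma_2}{\hat\gamma}\in(0,1),\qquad H=\beta z^\theta-\frac\theta2\int_z^{z^*}A(s)s^{\theta-1}ds .$$

THEOREM 8 *From a feasible state with $z(0)\ne0$ and $\beta(0)>0$, rule (2) converges if $z(0)>0$ and $H(0)\ge0$, and otherwise breaks down. The limiting trade depends only on $H(0)$, and decreases continuously from $z^*$ toward $0$ as $H(0)$ runs from $0$ to $\infty$. Compared with competitive behavior, the learner gains if $H(0)$ is small and positive, and loses if $H(0)$ is large.*

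**Proof:** An equilibrium requires $v'(z)-\pi(z)=\beta z$ with $\beta\ge0$, so its trade lies in $(0,z^*]$. If $z(0)<0$, Theorem 4(a) therefore forces breakdown.

Let $z(0)>0$. Equations (2) and (7) give $z\dot\beta=-\frac\theta2(A+2\beta)\dot z$, which says that $H$ is constant. On a level set of $H$, the slope is a function $\beta_H(z)$. Since $z^\theta\beta_H(z)$ decreases, the slope is positive on an interval starting at $0$. The error is
$$\epsilon_H(z)=\pi(z)-v'(z)+z\beta_H(z),$$
and on that interval
$$\epsilon_H'=\pi'+(1-\theta/2)A+(1-\theta)\beta_H>0 .$$
Also $\epsilon_H(0+)=\pi(0)-v'(0)<0$, and $\dot z$ has the sign of $-\epsilon_H$.

If $H<0$, the slope vanishes at some $z_1<z^*$. The error is negative on $(0,z_1]$, so the trade rises to $z_1$ in finite time. If $H\ge0$, then $\epsilon_H(z^*)\ge0$. The error has a unique zero in $(0,z^*]$, which the trade approaches monotonically without breakdown.

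Since $\epsilon_H=\epsilon_0+Hz^{1-\theta}$, this zero depends on $H$ as claimed. Finally, the learner's payoff $v(z)-\pi(z)z$ has derivative $-\pi'(z^*)z^*<0$ at $z^*$, and is lower at $0$ than at $z^*$. ∎

Thus the pattern that Wellman and Hu saw experimentally, in which a mild belief in one's market power helps and a strong one hurts, holds throughout this class of economies.

## 5. Related Work

General equilibrium with subjective linear demand curves goes back to Negishi (1961), and conjectural equilibrium to Hahn (1977). Theorem 1 is a fixed-point result in Negishi's tradition, and we claim no novelty for its method. Weretka (2011) works with the same kind of first-order condition as (1), but requires price impacts to be correct and obtains generic local uniqueness. Citanna et al. (2001) establish continua of equilibria sustained by expected rationing. The parametrization in Theorem 2(c) is Balasko's (1988). What Theorem 2 adds is the dimension of the outcome set under linear price conjectures, including a lower bound that requires no nonsingular Jacobian.

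The closest convergence results we know are those of Su and van der Schaar (2009). For linearly coupled games with scalar actions, they show that linear beliefs support all positive achievable payoffs in a class of these games, and they characterize convergence. Their agents revise reference points while holding slopes fixed. In (2) the slopes are learned as well, actions are vectors, and the market is nonlinear.

Other work learns conjectures by different rules. Jean-Marie and Tidball (2006) study the local stability of adaptive conjectures, with an application to Cournot oligopoly. Schinkel, Tuinstra, and Vermeulen (2002) analyze Bayesian sellers with misspecified demand. Cooper, Homem-de-Mello, and Kleywegt (2015) find limits that depend on initial conditions when duopolists fit monopoly models. Light and Wang (2026) prove convergence to a conjectural variations equilibrium for sellers who run price experiments, under conditions that limit the sensitivity of the fitted pricing target. These results do not cover (2), and we know of no earlier convergence theorem for it.

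The function $F$ in Theorem 3 is a Fenchel coupling, a tool used for learning in games by Mertikopoulos and Sandholm (2016). Its differential inequality resembles the one Hofbauer and Sorin (2006) obtain for best-response dynamics in zero-sum games. The step specific to our problem is the representation (6), together with the observation that the same gap keeps trades feasible.

## 6. Conclusion

With smooth preferences, each learner typically adds $m-1$ dimensions to the set of outcomes that a market can ratify. In smooth quasilinear economies, learning approaches this set at an exponential rate set by the intercept gain alone. The only obstacle is the rule's own breakdown at zero trades or slopes, which a safeguard prevents. With income effects, equilibria can repel learning even where competitive price adjustment is well behaved.

The convergence problem is not settled in full. Our global theorems require quasilinear utility, and Theorem 5 leaves borderline spectra undecided. All our dynamic results concern the continuous-time model with clearing markets. They do not cover the discrete bidding protocol used in the original experiments.

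## Appendix

### Optimization under Curved Budgets

In Lemma 1 we fix one agent and omit its index.

LEMMA 1 *Let $h$ be convex and differentiable, let $z$ be a trade with $h(z)=0$, and put $r=\nabla h(z)$.*

*(a) If $r$ supports $z$, then $z$ is optimal subject to $h\le0$.*

*(b) Suppose $z$ is locally optimal subject to $h\le0$, that $U(e+z)\ge U(e)$, and that $h(z^\circ)<0$ for some trade $z^\circ$. Then $r$ supports $z$, and $r\gg0$.*

**Proof:** Convexity gives $r\cdot(z'-z)\le h(z')$, which proves (a).

For (b), suppose a trade $z'$ with $r\cdot(z'-z)\le0$ is strictly preferred to $z$. Mixing in a little of $z^\circ$, we may assume $r\cdot(z'-z)<0$. Points of the segment from $z$ to $z'$ that are close to $z$, and distinct from it, have $h<0$. By quasiconcavity they are at least as good as $z$. Adding a little of every good gives a strictly better affordable trade near $z$, a contradiction.

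Finally, if $r_j\le0$, adding good $j$ would improve on $z$ within the half-space. ∎

LEMMA 2 *In an exchange economy, $(P,z)$ and the slopes $\beta$, with intercepts $\alpha^i=P-\beta^iz^i$, form a price-ratified equilibrium if and only if (1) holds.*

**Proof:** The function $h^i(z')=C^i(z')\cdot z'$ is convex, with $h^i(z^i)=P\cdot z^i$ and $\nabla h^i(z^i)=P+\beta^iz^i$. Sufficiency follows from Lemma 1(a).

For necessity, the zero trade is affordable, so $z^i$ is at least as good as no trade. Monotonicity then gives $P\cdot z^i=0$. If $\alpha^i=0$, then $P=\beta^iz^i$ and $\sum_j\beta^i_j(z^i_j)^2=0$, which would imply $P=0$. Thus $\alpha^i\ne0$, and $h^i(-t\alpha^i)<0$ for small $t>0$.

By Lemma 1(b), $P+\beta^iz^i$ is strictly positive and supports $z^i$. If $P_j=0$, every agent would buy good $j$, which is infeasible. So $P\gg0$, and $P\cdot\sum_iz^i=0$ gives exact clearing. ∎

## Notes

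1. Wellman and Hu do not list monotonicity or positive endowments in their theorem, but their proof relies on the existence of a competitive equilibrium, which needs conditions of this kind. Logarithmic utilities are included by exponentiating them.
2. They write the budget sometimes as an equality and sometimes as an inequality. With increasing utilities and $P\ne0$, the optima coincide.
3. This is our reading of their use of $m-1$ price equations. They state the dynamics for one learner, and we let each learner follow the same rule with the same gains.
4. The domain of a differentiable map $f$ is the union of the sets on which $|f(x')-f(x)|\le r|x'-x|$ for all $x'$ within $1/r$ of $x$, for $r=1,2,\dots$. Cutting these into pieces of diameter below $1/r$ gives countably many sets on which $f$ is Lipschitz.

## References

Arrow, K.J., Block, H.D. & Hurwicz, L. (1959). On the stability of the competitive equilibrium, II. *Econometrica*, 27, 82–109.

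Balasko, Y. (1988). *Foundations of the Theory of General Equilibrium*. Academic Press.

Citanna, A., Crès, H., Drèze, J., Herings, P.J.J. & Villanacci, A. (2001). Continua of underemployment equilibria reflecting coordination failures, also at Walrasian prices. *Journal of Mathematical Economics*, 36, 169–200.

Cooper, W.L., Homem-de-Mello, T. & Kleywegt, A.J. (2015). Learning and pricing with models that do not explicitly incorporate competition. *Operations Research*, 63, 86–103.

Debreu, G. (1972). Smooth preferences. *Econometrica*, 40, 603–615.

Hahn, F.H. (1977). Exercises in conjectural equilibrium analysis. *Scandinavian Journal of Economics*, 79, 210–226.

Hofbauer, J. & Sorin, S. (2006). Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems B*, 6, 215–224.

Jean-Marie, A. & Tidball, M. (2006). Adapting behaviors through a learning process. *Journal of Economic Behavior and Organization*, 60, 399–422.

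Light, B. & Wang, W. (2026). Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888.

Mertikopoulos, P. & Sandholm, W.H. (2016). Learning in games via reinforcement and regularization. *Mathematics of Operations Research*, 41, 1297–1324.

Negishi, T. (1961). Monopolistic competition and general equilibrium. *Review of Economic Studies*, 28, 196–201.

Schinkel, M.P., Tuinstra, J. & Vermeulen, A.J. (2002). Convergence of Bayesian learning to general equilibrium in mis-specified models. *Journal of Mathematical Economics*, 38, 483–508.

Su, Y. & van der Schaar, M. (2009). Linearly coupled communication games. arXiv:0908.1613.

Wellman, M.P. & Hu, J. (1998). Conjectural equilibrium in multiagent learning. *Machine Learning*, 33, 179–200.

Weretka, M. (2011). Endogenous market power. *Journal of Economic Theory*, 146, 2281–2306.
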